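# The Price of Imitation Beyond Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pluralistic stochastic dominance (PSD) asks an imitator to do at least as well as a population of demonstrators at every quantile of every reward function in a cone. With $K$ reward features, $O(K/\epsilon^2)$ demonstrations suffice for error $\epsilon$ if computation is free. We show that polynomial-time learners need $K^{\Theta(1/\epsilon)}$. The upper bound is unconditional and covers arbitrary demonstrators in stochastic environments. The lower bound assumes that sparse noisy parities are hard, and it holds even when each demonstrator is deterministic and optimal for their own reward. More finely, each moment of the reward distribution after the second costs a factor of $\sqrt K$. A fixed polynomial number of demonstrations gives vanishing loss under a utility function exactly when that utility is a polynomial. We also determine how these requirements fall with subexponential computation.

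## 1 Introduction

Imitation in expectation is inexpensive. The learner estimates mean features and finds a policy that matches or exceeds them (Abbeel & Ng, 2004; Syed et al., 2008). Farajzadeh et al. (2025) argue that this is too weak when demonstrators have different preferences, since a compromise can match the mean and serve none of them. They propose **pluralistic stochastic dominance** instead. They note that its objective appears hard to evaluate, optimize a relaxation, and leave the analysis of stochastic dynamics open.

We ask what the stronger guarantee costs. Statistically it costs little, because $O(K/\epsilon^2)$ demonstrations determine every reward distribution to within $\epsilon$. With deterministic dynamics and a fixed start, replaying them is enough. In a stochastic environment, however, the imitator must act in situations that no demonstration covers.

We show that efficient learners then pay far more. Suppose there are $K^\alpha$ demonstrations, where $\alpha>1$ and $2\alpha$ is not an integer. An unrestricted learner has error tending to zero as $K$ grows. The best error attainable in polynomial time satisfies

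$$\frac{0.25}{\lceil 2\alpha\rceil}\;\le\;\epsilon^*\;\le\;\frac{0.79}{\lceil 2\alpha\rceil},$$

where the lower bound rests on the standard conjecture about sparse noisy parities.

This paper makes three contributions. First, we give an algorithm attaining the upper bound. It also improves on the demonstrators, up to the same error, by any margin that the relaxation of Farajzadeh et al. could certify from unlimited data. Second, we prove the lower bound using a population of perfectly rational demonstrators. Third, we refine both bounds to individual utility functions and to subexponential running times. For polynomial utilities, the two exponents coincide exactly.

## 2 Background and related work

### 2.1 Reward features and pluralistic dominance

We consider a Markov decision process (MDP) with $S$ states, $A$ actions, and horizon $H$. Its dynamics are stochastic and, unless stated otherwise, known. Policies may be randomized and history-dependent. A population that supplies a freshly drawn demonstrator for each episode is one such policy, denoted $\tilde\pi$. Demonstrations $\tilde\xi$ are independent trajectories of $\tilde\pi$.

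**Definition 2.1.** We are given **step features** $\phi_h(s,a)\in\mathbb R^K_{\ge0}$ and a **margin** $\beta\in\mathbb R^K_{\ge0}$, scaled so that $\|\phi_h(s,a)\|_1+\|\beta\|_1\le1$. Trajectory features and **reward functions** are

$$\mathbf f(\xi)=\frac1H\sum_{h=1}^H\phi_h(s_h,a_h),\qquad r_\theta(\xi)=\theta\cdot\mathbf f(\xi),\qquad\theta\in[0,1]^K.$$

The scaling keeps rewards in $[0,1]$. Indicators of the triples $(h,s,a)$ give all tabular reward functions, with $K=SAH$.

**Definition 2.2.** A **utility** is a nondecreasing 1-Lipschitz function on $[0,1]$. The **gap** of a policy $\pi$ under reward $r_\theta$ and utility $u$ is

$$\mathrm{gap}_\beta(\pi;\theta,u)=\mathbb E_{\tilde\pi}\,u\big(r_\theta(\tilde\xi)+\theta\cdot\beta\big)-\mathbb E_\pi\,u\big(r_\theta(\xi)\big).$$

The **pluralistic stochastic subdominance** is $\mathrm{Sub}_\beta(\pi)=\sup_{\theta,u}\mathrm{gap}_\beta(\pi;\theta,u)$.

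This is the dual form of the optimal transport objective in Definition 3.2 of Farajzadeh et al. (see Appendix A). In particular, $\mathrm{Sub}_0(\pi)=0$ exactly when $\pi$ achieves PSD. Their relaxation, matched subdominance, uses one coupling for all rewards. We write its optimal population value as

$$\mathrm{OPT}_\beta=\inf_{\pi}\ \inf_{\text{couplings of }\xi\sim\pi,\ \tilde\xi\sim\tilde\pi}\ \mathbb E\,\big\|[\mathbf f(\tilde\xi)+\beta-\mathbf f(\xi)]_+\big\|_1 .$$

Taking $\pi=\tilde\pi$ shows that $\mathrm{OPT}_0=0$.

### 2.2 Statistical and computational limits of imitation

Lazzati & Metelli (2025) show that polynomially many demonstrations suffice to match the return distributions of all tabular rewards, given known dynamics and an optimization oracle. They ask whether the oracle can be implemented efficiently. Our lower bound implies that no efficient learner attains a sample bound of that form, even if its running-time exponent may depend on $\epsilon$.

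Sheebaelhamd et al. (2026) imitate several Pareto-optimal experts, with guarantees on expected returns. Rohatgi et al. (2025) find computational–statistical trade-offs caused by a misspecified policy class. Our learners face no restriction on their policy class.

The closest work in spirit is on supervised learning. Daniely et al. (2013) show that extra data can replace computation when learning halfspaces over 3-sparse vectors. Barak & Moitra (2016) connect efficient tensor completion to the refutation of random parity constraints. We use that connection for tensors of every order, generated by trajectories.

### 2.3 Sparse noisy parities

Let $\sigma\in\{\pm1\}^n$ be uniform. A **noisy $D$-parity sample** consists of a uniform tuple $(i_1,\dots,i_D)$ of distinct indices and a label $y=e\prod_h\sigma_{i_h}$. Here $e$ is an independent sign with mean $\rho$. A **null sample** has an independent uniform label. For $\gamma\in[0,1)$, let

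$$\alpha_D(\gamma)=\gamma+(1-\gamma)\,D/2 .$$

**Assumption 2.3 (at time exponent $\gamma$).** Fix any $D\ge3$, $\rho\in(0,1)$, and $\alpha<\alpha_D(\gamma)$. Every randomized algorithm running in time $n^{O(n^\gamma)}$ distinguishes $\lceil n^\alpha\rceil$ noisy $D$-parity samples from null samples with advantage $o(1)$.

At $\gamma=0$, this is the usual conjecture that polynomial time requires about $n^{D/2}$ samples, which descends from Feige (2002) and Alekhnovich (2003). It is supported by statistical query lower bounds (Feldman et al., 2015). For $\gamma>0$, the threshold matches both known algorithms (Raghavendra et al., 2017) and sum-of-squares lower bounds (Kothari et al., 2017). Our polynomial-time lower bounds need only $\gamma=0$.

## 3 Approach

### 3.1 The trade-off between demonstrations and time

Without a time limit, a standard uniform convergence argument applies. All proofs are in Appendix B.

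**Proposition 3.1.** *From $N$ demonstrations, an unrestricted learner achieves $\mathbb E\,\mathrm{Sub}_0(\pi)=O(\sqrt{K/N})$.*

**Definition 3.2.** An **$(\alpha,\gamma)$-learner** receives the MDP, the features, and $\lceil K^\alpha\rceil$ demonstrations. It runs in time $\mathrm{poly}(\text{input size})\cdot K^{O(K^\gamma)}$ and returns a policy $\pi$ executable within the same bound. Its error on a class $\mathcal U$ of utilities is

$$\limsup_{K\to\infty}\ \sup_{\text{instances with }K\text{ features}}\ \mathbb E\sup_{\theta,\ u\in\mathcal U}\mathrm{gap}_0(\pi;\theta,u).$$

The infimum of this error over all $(\alpha,\gamma)$-learners is $\epsilon^*_{\mathcal U}(\alpha,\gamma)$.

The case $\gamma=0$ is polynomial time. The answer involves two classical measures of how far $u$ is from a polynomial:

$$\mathcal E_d(u)=\min_{\deg p\le d}\ \max_{x\in[0,1]}|u(x)-p(x)|,\qquad \omega_D(u)=\sup_{0\le x\le x+Dt\le1}|\Delta_t^Du(x)|,$$

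where $\Delta_t^Du(x)=\sum_{j=0}^D(-1)^{D-j}\binom Dj u(x+jt)$.

**Theorem 3.3.** *Let $\gamma\in[0,1)$, $d\ge2$, and $\alpha_d(\gamma)<\alpha<\alpha_{d+1}(\gamma)$. For every nonempty class $\mathcal U$ of utilities,*

$$\sup_{u\in\mathcal U}2^{-(d+1)}\omega_{d+1}(u)\;\le\;\epsilon^*_{\mathcal U}(\alpha,\gamma)\;\le\;\sup_{u\in\mathcal U}2\,\mathcal E_d(u).\tag{1}$$

*For the class of all utilities, which gives pluralistic stochastic subdominance,*

$$\frac{0.25}{d+1}\;\le\;\epsilon^*(\alpha,\gamma)\;\le\;\frac{0.79}{d+1}.\tag{2}$$

*The upper bounds are unconditional. The lower bounds hold under Assumption 2.3.*

The two sides of (1) vanish for exactly the same classes, which yields a dichotomy.

**Corollary 3.4.** *Under Assumption 2.3 at $\gamma=0$, the following hold for polynomial-time learners.*

1. *The number of demonstrations needed for subdominance $\epsilon$ is $K^{\Theta(1/\epsilon)}$.*
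2. *For a polynomial utility of degree $d\ge3$, the optimal error is zero when $\alpha>d/2$ and positive when $\alpha<d/2$. For degree at most two, it is zero for all $\alpha>1$.*
3. *For every other utility, the optimal error is positive for all $\alpha$.*

### 3.2 Sketches and certified moments

Our algorithm must search over history-dependent policies, and it must compare reward distributions for all $\theta$ at once. We use one tool for each task.

Add a dummy feature $0$ that pads feature vectors to probability vectors, and set $\theta_0=0$.

**Definition 3.5.** A **sketch** starts with $k$ empty slots. After the action at step $h$, each empty slot is independently filled with probability $1/(H-h+1)$. A filled slot receives an index drawn from the padded $\phi_h(s_h,a_h)$. The vector $m\in\mathbb N^{\{0,\dots,K\}}$ counts the stored indices.

All slots are full at the end of an episode. The sketch estimates each reward even if the policy reacts to its contents, in the same way that random sampling resists adaptive streams (Ben-Eliezer & Yogev, 2020).

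**Lemma 3.6.** *For every policy, including one that reads the sketch, and every $\theta\in[0,1]^K$, the final sketch satisfies $\mathbb E\,|\theta\cdot m/k-r_\theta(\xi)|\le3/\sqrt k$. If the policy ignores the sketch, then given $\xi$ the slots are independent draws from the padded $\mathbf f(\xi)$.*

The pairs $(s,m)$ are the states of an augmented MDP with at most $S(K+2)^k$ states per step. Let $\mathcal Q$ be the set of attainable distributions of the final sketch. It is a linear image of that MDP's occupancy polytope, and each point of the polytope specifies a policy (Puterman, 1994).

For a distribution $\nu$ over full sketches, let $T(\nu)=\mathbb E_\nu(m/k)^{\otimes d}$. This is a probability distribution on $\{0,\dots,K\}^d$. It determines the first $d$ moments of every sketched reward:

$$\mathbb E_\nu(\theta\cdot m/k)^j=\big\langle T(\nu),\ \theta^{\otimes j}\otimes\mathbf 1^{\otimes(d-j)}\big\rangle,\qquad 0\le j\le d.\tag{3}$$

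We compare such tensors in a norm that can be computed. Take variables $x_{t,i}$ for $t\in[d]$ and $0\le i\le K$, subject to $x_{t,i}^2=1$. A **level-$\ell$ pseudo-expectation** is a linear functional $\mathcal L$ on polynomials of degree at most $4\ell+2$ such that $\mathcal L(1)=1$ and $\mathcal L(p^2)\ge0$ whenever $\deg p\le2\ell+1$. Define

$$\|T\|_\ell=\max_{\mathcal L}\Big|\sum_{i_1,\dots,i_d}T(i_1,\dots,i_d)\,\mathcal L(x_{1,i_1}\cdots x_{d,i_d})\Big|.$$

This is computed by a semidefinite program. Expectation over independent signs with prescribed means is a pseudo-expectation, so

$$|\langle T,v_1\otimes\cdots\otimes v_d\rangle|\le\|T\|_\ell\qquad\text{for all }v_t\in[-1,1]^{K+1}.\tag{4}$$

**Lemma 3.7.** *Fix $d\ge2$ and $\zeta>0$. There is a constant $c$ with the following property. If $d\le\ell\le K/2$ and $N\ge cK(K/\ell)^{d/2-1}\log K$, then the empirical distribution $\hat T$ of $N$ independent draws from any distribution $T$ on $\{0,\dots,K\}^d$ satisfies $\mathbb E\|\hat T-T\|_\ell\le\zeta$.*

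Lemma 3.7 combines the symmetrization of Barak & Moitra (2016) with semirandom refutation (Guruswami et al., 2022; Hsieh et al., 2023), which builds on the Kikuchi matrices of Wein et al. (2019). The technique is theirs, and we prove the form we need for completeness. Passing from moments to other test functions by polynomial approximation is also established (Allen et al., 2015; Kong & Valiant, 2017).

### 3.3 Policy learning algorithm

Farajzadeh et al. match imitator trajectories to the observed demonstrations. In a stochastic environment, no policy need come close to that empirical distribution. Algorithm 1 instead matches to a *completion* of it, which is a freely chosen distribution $\nu$ whose moments are close to those of the data. The matching cost is the subdominance between sketches,

$$\mathrm{cost}(m,m')=\frac1k\sum_{i=1}^K[m'_i-m_i]_+ .$$

---

**Algorithm 1** Matching to a completed demonstration distribution

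**Input:** MDP, margin $\beta$, $N$ demonstrations, and parameters $d,\ell,k,\lambda$

1. For each demonstration $\tilde\xi$, draw $k$ independent indices from the padded $\mathbf f(\tilde\xi)+\beta$. Then draw a $d$-tuple from these indices with replacement. Let $\hat T$ be the empirical distribution of the $N$ tuples.
2. Over joint distributions $\Gamma$ of two full sketches $(m,m')$, with first marginal in $\mathcal Q$ and arbitrary second marginal $\nu$, minimize
$$J(\Gamma)=\mathbb E_\Gamma\,\mathrm{cost}(m,m')+\lambda\,\|T(\nu)-\hat T\|_\ell.\tag{5}$$
3. Return the policy of the augmented MDP that realizes the first marginal.

---

**Theorem 3.8.** *Fix $d\ge2$ and $\eta\in(0,1)$. There are constants $c,k,\lambda$ with the following property. If $d\le\ell\le K/2$ and $N\ge cK(K/\ell)^{d/2-1}\log K$, then Algorithm 1 runs in time $\mathrm{poly}(\text{input size})\cdot K^{O(\ell+1/\eta^2)}$, and for every demonstrator population its output satisfies*

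$$\mathbb E\sup_{\theta,u}\big[\mathrm{gap}_\beta(\pi;\theta,u)-2\,\mathcal E_d(u)\big]\le\mathrm{OPT}_\beta+\eta .$$

*In particular, $\mathbb E\,\mathrm{Sub}_\beta(\pi)\le\mathrm{OPT}_\beta+0.79/(d+1)+\eta$.*

One policy serves all rewards and all utilities. For given $K$, the number of demonstrations does not depend on $S$, $A$, or $H$. Knowledge of the dynamics can also be dropped.

**Corollary 3.9.** *For $\beta=0$, the guarantee of Theorem 3.8 can be met with unknown dynamics and no interaction, using $\tilde O(S^2AH^3/\eta^3)$ further demonstrations.*

The $K^{\Theta(1/\epsilon)}$ law therefore also governs offline tabular imitation, where $K=SAH$.

### 3.4 Hardness analysis

**Definition 3.10.** The **parity environment** has horizon $D$, actions $\pm1$, and $n$ states split into $D$ equal layers. The state at step $h$ is uniform in layer $h$, regardless of the past. The features are the $K=2n$ indicators of state–action pairs.

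Its **demonstrator population** is specified by $\sigma\in\{\pm1\}^n$, a sign $\kappa$, and $\rho\in(0,1)$. A demonstrator has type $b\in\{\pm1\}^D$ with probability $2^{-D}(1+\kappa\rho\prod_hb_h)$ and plays $a_h=b_h\sigma_{s_h}$.

Each demonstrator is deterministic and Markov, and is optimal for the reward that pays for their own choices. One can view $\sigma$ as a shared standard that each demonstrator follows or opposes at each stage. Any $D-1$ of these attitudes are independent and uniform, so the standard shows only in correlations among all $D$ steps.

**Theorem 3.11.** *Under Assumption 2.3, let $D\ge3$ and $\alpha<\alpha_D(\gamma)$. For every bounded function $u$ on $[0,1]$, every $(\alpha,\gamma)$-learner has error at least $2^{-D}\omega_D(u)$ on $\{u\}$. This holds already in parity environments.*

In these instances, the difficulty comes from pooling demonstrators. If each demonstration were labeled with its type, $O(n\log n)$ demonstrations would reveal $\sigma$.

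## 4 Consequences for specific risk attitudes

### 4.1 An illustrative population

Take $D=3$, $\kappa=1$, and $\rho$ close to one. Consider a user whose reward is the fraction of actions that agree with $\sigma$. Demonstrations give this user reward $1$ with probability about $1/4$, and otherwise almost always give $1/3$.

The proof of Theorem 3.11 shows that an efficient learner with $K^{1.49}$ demonstrations, averaged over $\sigma$, gives this user an asymptotically binomial reward. The mean and variance are correct, but reward $1$ has probability only $1/8$. Half of the exceptional outcomes are lost, although $O(K)$ demonstrations contain enough information to preserve nearly all of them.

### 4.2 Demonstration exponents

The **demonstration exponent** of a class at error $\epsilon$ is $\inf\{\alpha>1:\epsilon^*_{\mathcal U}(\alpha,0)\le\epsilon\}$. Table 1 gives its value for common classes.

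*Table 1: Polynomial-time demonstration exponents for small $\epsilon$. Lower bounds use Assumption 2.3. With unrestricted computation, every entry would be $1$.*

| Utilities | Exponent of $K$ |
|---|---|
| Linear or quadratic | $1$ |
| A polynomial of degree $d\ge3$ | $d/2$ |
| Exponential, $1-e^{-x}$ | $(\tfrac12+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ |
| First $p$ derivatives bounded by one | $\Theta(\epsilon^{-1/p})$ |
| Shortfalls, $\min(x,c)$ for all $c$ | between $\Omega(\epsilon^{-2/3})$ and $O(1/\epsilon)$ |
| All utilities (PSD) | between $1/(8\epsilon)-1/2$ and $0.4/\epsilon$ |

## 5 Discussion and conclusions

PSD is statistically cheap, but efficient learners can approach it only one moment at a time. Each further moment multiplies the required data by $\sqrt K$, or by $K^{(1-\gamma)/2}$ given time $K^{O(K^\gamma)}$. Under Assumption 2.3, no other relaxation or policy model avoids this cost in the worst case.

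Our results treat the accuracy as fixed while $K$ grows, and the running-time exponent of Algorithm 1 depends on the accuracy. Two gaps remain. The constants in (2) differ by a factor of about $3.2$. For shortfall utilities, which correspond to second-order dominance, we have not determined the order of the exponent. It would also be useful to know how much information about demonstrator identity is needed to remove the barrier in general.

## A Additional background material

**Optimal transport.** Since $[y-x]_+=(|y-x|+y-x)/2$, Kantorovich–Rubinstein duality gives

$$\inf_{\text{couplings}}\mathbb E[Y-X]_+=\sup_u\ \big(\mathbb E\,u(Y)-\mathbb E\,u(X)\big),$$

where $u(x)=(v(x)+x)/2$ and $v$ is 1-Lipschitz. These functions $u$ are exactly the utilities.

**Polynomial approximation.** We use three classical facts.

- An $L$-Lipschitz function on $[-1,1]$ is uniformly within $1.58L/(d+1)$ of a polynomial of degree $d$ (the Jackson–Favard bound; Cheney, 1966). Applying this to the $\frac12$-Lipschitz function $u(x)-x/2$ and rescaling the interval gives
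$$2\,\mathcal E_d(u)\le0.79/(d+1)\qquad\text{for every utility }u\text{ and }d\ge1.\tag{6}$$
- If $|u^{(p)}|\le1$, then $\mathcal E_d(u)=O_p(d^{-p})$ for $d\ge p$ (Cheney, 1966).
- A continuous $u$ has $\omega_D(u)=0$ exactly when it is a polynomial of degree less than $D$ (Whitney, 1957).

**Matrix concentration** (Tropp, 2015, Theorem 4.1.1). For fixed $R\times R$ matrices $Z_j$ and independent uniform signs $\chi_j$,

$$\mathbb E\Big\|\sum_j\chi_jZ_j\Big\|\le\sqrt{2v\log(2R)},\qquad v=\max\Big\{\Big\|\sum_jZ_jZ_j^\top\Big\|,\Big\|\sum_jZ_j^\top Z_j\Big\|\Big\}.\tag{7}$$

**Pseudo-expectations.** Positivity gives $\mathcal L(pq)^2\le\mathcal L(p^2)\mathcal L(q^2)$ for $p,q$ of degree at most $2\ell+1$. Hence $|\mathcal L(x_C)|\le1$ for every monomial $x_C=\prod_{i\in C}x_i$ in the domain of $\mathcal L$.

## B Proofs of theorems and lemmas

**Proof of Proposition 3.1.** The events $\{r_\theta(\xi)\ge c\}$ are halfspaces in feature space, so they have VC dimension at most $K+1$. Let $\delta$ be the largest deviation between their empirical and population probabilities. Then $\mathbb E\,\delta=O(\sqrt{K/N})$ (Vershynin, 2018, §8.3).

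Choose a policy that minimizes its own largest deviation from the empirical probabilities. Since $\tilde\pi$ is a candidate, the chosen policy is within $2\delta$ of $\tilde\pi$ on every such event. Integrating against $u'(c)\in[0,1]$ bounds every gap by $2\delta$. $\square$

**Proof of Lemma 3.6.** The filling times are independent and uniform on $[H]$, which gives the second statement.

For the first, let $R_h$ be the number of empty slots before step $h$, and put $w_h=R_h/(H-h+1)$. The variable $R_h$ is binomial with parameters $k$ and $(H-h+1)/H$. Therefore

$$\mathbb E\,w_h=\frac kH,\qquad\sum_h\mathbb E\Big|w_h-\frac kH\Big|\le\sum_h\sqrt{\frac{k}{H(H-h+1)}}\le2\sqrt k .$$

Let $r_h=\theta\cdot\phi_h(s_h,a_h)\in[0,1]$, and let $Y_h$ be the increase in $\theta\cdot m$ at step $h$. Given everything up to and including $a_h$, the variable $Y_h$ has mean $w_hr_h$ and variance at most $w_h$. Thus $\sum_h(Y_h-w_hr_h)$ is a sum of martingale differences with second moment at most $k$. The claim follows from

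$$\theta\cdot m-k\,r_\theta(\xi)=\sum_h(Y_h-w_hr_h)+\sum_h(w_h-k/H)\,r_h .\qquad\square$$

**Proof of Lemma 3.7.** Implicit constants depend only on $d$. There are $n=d(K+1)$ variables, and each tuple corresponds to a set of $d$ distinct variables. Put $Q=n/\ell\ge4$. Let $\Lambda\ge2$ be an integer, and choose $c$ so that $N\ge\Lambda^3\ell Q^{d/2}\log n$.

We show that for arbitrary $d$-sets $C_1,\dots,C_N$ and independent uniform signs $\chi_j$,

$$\mathbb E\max_{\mathcal L}\Big|\mathcal L\Big(\sum_j\chi_jx_{C_j}\Big)\Big|=O\big(N/\sqrt\Lambda\big).\tag{8}$$

Symmetrization then gives $\mathbb E\|\hat T-T\|_\ell=O(1/\sqrt\Lambda)$, and a large $\Lambda$ proves the lemma.

*Step 1: Grouping.* Let $g_q=\lceil\Lambda Q^{[d/2-q]_+}\rceil$. Process $q=d,d-1,\dots,1$ in turn. While some $q$-set lies in at least $g_q$ of the remaining sets, remove exactly $g_q$ of them as a group, with that $q$-set as its core. At most $ng_1=O(\Lambda\ell Q^{d/2})=O(N/\Lambda^2)$ sets remain at the end, and each contributes at most one to (8).

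It now suffices to bound the contribution $F$ of the groups formed at one value of $q$. Write $g=g_q$ and $s=d-q$, and let $P_j$ be $C_j$ with its core removed. By the order of removal, any $t$ variables lie together in at most $g_{q+t}$ of a group's sets $P_j$, for $0\le t\le s$.

*Step 2: Squaring.* There are at most $N/g$ groups $G$, so Cauchy–Schwarz gives

$$\mathcal L(F)^2\le\frac Ng\big(N+\mathcal L(\psi)\big),\qquad\psi=\sum_G\ \sum_{j\ne j'\in G}\chi_j\chi_{j'}x_{P_j}x_{P_{j'}}.$$

Since $g\ge\Lambda$, it is enough to show that $\mathbb E\max_{\mathcal L}|\mathcal L(\psi)|=O(Ng/\Lambda)$.

Label each index left or right independently and uniformly. Let $\psi'$ keep the terms with $j$ left and $j'$ right. Then $\psi$ is four times the average of $\psi'$ over labelings. We may therefore fix the labeling and the right signs, and bound $\psi'$ in expectation over the left signs.

*Step 3: Lifting to matchings.* Let $s_0=\lfloor s/2\rfloor$, $s_1=\lceil s/2\rceil$, and $\ell'=\ell+s_1-s_0$. Let $B_j$ be the zero-one matrix whose rows are $\ell$-sets $U$, whose columns are $\ell'$-sets $V$, and whose entry is one when $U\triangle V=P_j$. It is a matching with $M=\binom s{s_0}\binom{n-s}{\ell-s_0}$ edges.

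Put $R=\binom n\ell\binom n{\ell'}$. Because $d\le\ell\le n/4$, we have $M/\binom n\ell=\Omega(Q^{-s_0})$ and $M/\binom n{\ell'}=\Omega(Q^{-s_1})$. Hence $M^2/R=\Omega(Q^{-s})$.

*Step 4: Pruning.* Consider the bipartite multigraph formed by the matchings of one group. Either endpoint of a uniform edge of $B_j$ consists of part of $P_j$ and a uniform $(\ell-s_0)$-subset of the complement of $P_j$. To be covered by $B_{j'}$, this endpoint must contain at least $s_0$ elements of $P_{j'}$. If $|P_j\cap P_{j'}|=t$, that has probability $O(Q^{-[s_0-t]_+})$.

By Step 1, there are $O(\Lambda Q^{[d/2-q-t]_+})$ such indices $j'$. Also $d/2-q\le s_0$, because $q\ge1$. The expected degree of the endpoint is therefore $O(\Lambda)$.

Delete all edges having an endpoint of degree above $\Lambda^2$, and call the remaining matchings $B'_j$. By Markov's inequality, each matching loses an $O(1/\Lambda)$ fraction of its edges.

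*Step 5: The spectral bound.* For a left index $j$ in group $G$, define the $R\times R$ matrix

$$Z_j=B_j\otimes\Big(\sum_{j'\in G\text{ right}}\chi_{j'}B'_{j'}\Big)^{\!\top},\qquad\text{and let}\quad Z=\sum_{j\text{ left}}\chi_jZ_j .$$

Let $y$ and $z$ be the vectors of monomials $y_{(U,V')}=x_Ux_{V'}$ and $z_{(V,U')}=x_Vx_{U'}$. Without the deletions, $y^\top Zz$ would equal $M^2\psi'$. With them,

$$|\mathcal L(\psi')|\le M^{-2}\,|\mathcal L(y^\top Zz)|+O(Ng/\Lambda).\tag{9}$$

Put $w=NgM^2/R$. Step 3 and the choice of $N$ give $w=\Omega(\Lambda NQ^{-d/2})=\Omega(\Lambda^4\ell\log n)$. Let $W_1$ and $W_2$ be the diagonal matrices whose entries are $w$ plus the row sums and column sums, respectively, of $\sum_j|Z_j|$, with absolute values taken entrywise. Both have trace at most $2wR$.

Each $|Z_j|$ has row and column sums at most $\Lambda^2$. By Cauchy–Schwarz, $Z_jZ_j^\top\preceq\Lambda^2\,\mathrm{diag}(|Z_j|\mathbf 1)$. Writing $\bar Z_j=W_1^{-1/2}Z_jW_2^{-1/2}$ and using $W_2\succeq wI$, we obtain $\sum_j\bar Z_j\bar Z_j^\top\preceq(\Lambda^2/w)I$. The same holds for the transposes. Since $\log(2R)=O(\ell\log n)$, inequality (7) gives $\mathbb E\|\bar Z\|=O(1/\Lambda)$ for $\bar Z=\sum_j\chi_j\bar Z_j$.

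Finally, $\|\bar Z\|(y^\top W_1y+z^\top W_2z)\pm2y^\top Zz$ is a sum of squares of polynomials of degree at most $2\ell+1$. Every entry of $y$ and $z$ squares to one, so for every $\mathcal L$,

$$|\mathcal L(y^\top Zz)|\le2wR\,\|\bar Z\|=2NgM^2\|\bar Z\|.$$

Substituting into (9) gives the bound required in Step 2. Summing over $q$ proves (8). $\square$

**Proof of Theorem 3.8.** Take $k=\lceil(12/\eta)^2\rceil$. Choose $\lambda=\lambda(d)$ to bound the sum of absolute coefficients of every polynomial of degree at most $d$ that is bounded by $2$ on $[0,1]$.

Let $\nu^*$ be the distribution of the sketch drawn from a demonstration in step 1 of the algorithm. The $N$ tuples are independent draws from $T(\nu^*)$. By Lemma 3.7, we can choose $c$ so that $\delta=\|\hat T-T(\nu^*)\|_\ell$ satisfies $\mathbb E\,\delta\le\eta/(6\lambda)$.

*The optimum is small.* Take any policy that ignores the sketch, and any coupling of its trajectory $\xi$ with $\tilde\xi$. Given this pair, draw the $k$ pairs of slots independently, each from a maximal coupling of the padded vectors $\mathbf f(\xi)$ and $\mathbf f(\tilde\xi)+\beta$. By Lemma 3.6, the first marginal lies in $\mathcal Q$. The second marginal is $\nu^*$.

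In each pair, the second slot holds $i\ge1$ and the first does not with probability $[f_i(\tilde\xi)+\beta_i-f_i(\xi)]_+$. The expected cost is thus at most $\mathbb E\|[\mathbf f(\tilde\xi)+\beta-\mathbf f(\xi)]_+\|_1$. Solving (5) to accuracy $\eta/3$ therefore gives a solution with

$$J(\Gamma)\le\mathrm{OPT}_\beta+\lambda\delta+\eta/3.\tag{10}$$

*The objective bounds every gap.* Fix $\theta$ and $u$, and assume without loss of generality that $u(0)=0$. Write $U(m)=u(\theta\cdot m/k)$. Sampling $k$ independent indices gives

$$\mathbb E\,u\big(r_\theta(\tilde\xi)+\theta\cdot\beta\big)\le\mathbb E_{\nu^*}U+1/\sqrt k.$$

The best degree-$d$ approximation of $u$ is bounded by $2$. Equations (3) and (4) and the triangle inequality then give

$$\mathbb E_{\nu^*}U\le\mathbb E_\nu U+2\,\mathcal E_d(u)+\lambda\|T(\nu)-\hat T\|_\ell+\lambda\delta .$$

Because $u$ is nondecreasing and 1-Lipschitz, $U(m')-U(m)\le\mathrm{cost}(m,m')$. Combining this with Lemma 3.6 for the returned policy,

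$$\mathbb E_\nu U\le\mathbb E_\pi u\big(r_\theta(\xi)\big)+\mathbb E_\Gamma\,\mathrm{cost}+3/\sqrt k .$$

Adding the three inequalities shows, for all $\theta$ and $u$ at once, that

$$\mathrm{gap}_\beta(\pi;\theta,u)-2\,\mathcal E_d(u)\le J(\Gamma)+\lambda\delta+4/\sqrt k.\tag{11}$$

Substitute (10) and take expectations to obtain the first claim. The second follows from (6).

*Running time.* The feasible set of (5), written with occupancy variables, is an explicit polytope of size $\mathrm{poly}(S,A,H)K^{O(k)}$, and $J$ is convex. Evaluating $J$ requires a semidefinite program of size $K^{O(\ell)}$. The feasible set of that program lies in a unit cube and contains a ball of radius $K^{-O(\ell)}$ around the moments of uniform signs. The ellipsoid method therefore solves both problems to the required accuracy in the stated time (Grötschel et al., 1988). $\square$

**Proof of Corollary 3.9.** Call a triple $(h,s,a)$ known if it occurs at least $n_0=\tilde O(SH^2/\eta^2)$ times in the further demonstrations. Estimate its transition distribution from its first $n_0$ successors, and estimate the initial distribution empirically. By Chernoff bounds and a union bound, two events hold together with probability at least $1-\eta$:

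- Every estimate is within $\eta/H$ of the truth in total variation.
- Every triple that $\tilde\pi$ visits with probability at least $\eta/(SAH)$ is known.

Form a model in which an unknown triple sets a permanent flag and has arbitrary transitions. Run Algorithm 1 in this model, adding the probability of the flag to (5).

For any policy, the true run and the model run can be coupled to agree until a flag is set, except with probability $\eta$. The demonstrator visits an unknown triple with true probability at most $\eta$. Its model flag probability is thus at most $2\eta$, and its two runs differ with probability at most $3\eta$. Hence (10) holds for the modified objective with $5\eta$ in place of $\mathrm{OPT}_\beta$.

The returned policy's true expected utility is at least its model value, minus $\eta$, minus its flag probability. Hence (11) holds for the modified objective with one extra $\eta$. The failure event adds at most $\eta$ in expectation. Rescaling $\eta$ finishes the proof. $\square$

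**Proof of Theorem 3.11.** Fix a learner, $\rho\in(0,1)$, and $x,t$ with $0\le x\le x+Dt\le1$. Choose the sign $\kappa$ so that $\kappa\Delta_t^Du(x)\ge0$. Let $n$ be a multiple of $D$, and draw $\sigma$ uniformly.

*Step 1: Parity samples yield demonstrations.* Choose $\alpha'$ with $\max(\alpha,1)<\alpha'<\alpha_D(\gamma)$. Take $\lceil n^{\alpha'}\rceil$ noisy parity samples and reserve $n$ of them. Of the rest, keep those whose $h$th index lies in layer $h$ for every $h$. Each is kept with probability at least $D^{-D}$, so at least $\lceil(2n)^\alpha\rceil$ are kept with probability $1-o(1)$.

Turn each kept sample into a trajectory with states $s_h=i_h$ and with actions drawn uniformly subject to $\prod_ha_h=\kappa y$. The signs $b_h=a_h\sigma_{s_h}$ are then uniform subject to $\prod_hb_h=\kappa e$, independently of the states. This is exactly the population of Definition 3.10. Run the learner on these demonstrations to obtain $\pi$.

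*Step 2: Nothing computed from them correlates with $\sigma$.* Let $\tau\in[-1,1]^n$ be computed from the demonstrations in time $n^{O(n^\gamma)}$. We claim that $\mathbb E|\langle\tau,\sigma\rangle|/n\to0$.

Otherwise, for some $c>0$ and infinitely many $n$, we have $|\langle\tau,\sigma\rangle|/n\ge c$ with probability at least $c$. Let $X$ be the average of $y\prod_h\tau_{i_h}$ over the reserved samples. Given $\tau$ and $\sigma$, it has mean $\rho(\langle\tau,\sigma\rangle/n)^D+O(1/n)$ and variance at most $1/n$.

On null samples, run the same procedure, setting $\tau=0$ if it fails or exceeds its time limit. Then $X$ has mean zero and variance at most $1/n$. The test $|X|\ge\rho c^D/2$ thus has advantage at least $c-o(1)$, contradicting Assumption 2.3.

*Step 3: The imitator's agreements with $\sigma$ are asymptotically uniform.* In a rollout of $\pi$, put $v_h=a_h\sigma_{s_h}$. Fix a nonempty $I\subseteq[D]$ and some $j\in I$. Draw the states $s_h$ for $h\ne j$. For each state $s$ in layer $j$, execute $\pi$ once on the resulting sequence with $s_j=s$, and set $\tau_s=\prod_{h\in I}a_h$. Set $\tau=0$ on the other layers.

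States do not depend on actions, so the execution for a uniform $s$ is distributed as a rollout. Averaging also over $\sigma$ and the training procedure, Step 2 gives

$$\Big|\mathbb E\prod_{h\in I}v_h\Big|=\Big|\mathbb E\Big[\frac Dn\langle\tau,\sigma\rangle\prod_{h\in I\setminus\{j\}}\sigma_{s_h}\Big]\Big|\le\frac Dn\,\mathbb E|\langle\tau,\sigma\rangle|\longrightarrow0 .$$

All nonconstant Fourier coefficients of the distribution of $v$ vanish in the limit. Hence $v$ tends to the uniform distribution on $\{\pm1\}^D$.

*Step 4: The gap.* Use the reward weights $\theta(s,a)=x+Dt\,\mathbb I[a=\sigma_s]\in[0,1]$. A trajectory with $j$ agreements has reward $x+jt$. Under the demonstrators, $j$ agreements have probability $2^{-D}\binom Dj\big(1+\kappa\rho(-1)^{D-j}\big)$. Under the imitator, by Step 3, they have probability $2^{-D}\binom Dj+o(1)$. Therefore

$$\mathbb E\,\mathrm{gap}_0(\pi;\theta,u)=\rho\,2^{-D}\,|\Delta_t^Du(x)|+o(1).$$

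For each $n$, some fixed $\sigma$ attains at least this average. Let $\rho\to1$ and take the supremum over $x$ and $t$. $\square$

**Proof of Theorem 3.3.** For the upper bounds, apply Theorem 3.8 with $\beta=0$ and $\ell=\max(d,\lceil K^\gamma\rceil)$. It needs $O(K^{\alpha_d(\gamma)}\log K)$ demonstrations, which is fewer than $K^\alpha$ for large $K$. Let $\eta\to0$, and use (6) for (2).

For the lower bounds, apply Theorem 3.11 with $D=d+1$. For (2), take the piecewise linear utility with

$$u(j/D)=\frac{\lceil j/2\rceil}{D}=\frac j{2D}+\frac{1-(-1)^j}{4D}.$$

The $D$th difference removes the affine part, leaving $2^{-D}|\Delta_{1/D}^Du(0)|=1/(4D)$. $\square$

**Proof of Corollary 3.4 and Table 1.** By Theorem 3.8, the demonstration exponent is at most $d/2$ whenever $d\ge2$ and $\sup_u2\mathcal E_d(u)\le\epsilon$. By Theorem 3.11, it is at least $D/2$ whenever $D\ge3$ and $\sup_u2^{-D}\omega_D(u)>\epsilon$. Parts 2 and 3 of the corollary, and the polynomial rows of the table, follow from the same theorems and the characterization of $\omega_D(u)=0$ in Appendix A. The remaining cases are as follows.

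- *All utilities.* For $\epsilon<1/12$, take $d+1=\lceil0.79/\epsilon\rceil$ and $D=\lceil1/(4\epsilon)\rceil-1$. This also proves part 1.
- *Exponential utility.* Taylor's theorem gives $\mathcal E_{D-1}(u)\le1/D!$. Also $2^{-D}\omega_D(u)\ge2^{-D}(1-e^{-1/D})^D$. Both bounds are $\exp(-(1+o(1))D\ln D)$.
- *Bounded derivatives.* The upper bound is in Appendix A. For the lower bound, add to $x/2$ a cosine of period $2/D$ and amplitude $c_pD^{-p}$, with $c_p$ small enough to stay in the class. This gives $2^{-D}\omega_D(u)\ge c_pD^{-p}$.
- *Shortfalls.* For $u(x)=\min(x,j/D)$ with $j=\lfloor D/2\rfloor$, only one second difference on the grid is nonzero. Thus $2^{-D}|\Delta^D_{1/D}u(0)|=2^{-D}\binom{D-2}{j-1}/D=\Omega(D^{-3/2})$. The upper bound follows from (6). $\square$
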